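# A sharp sampling threshold of $k\ln 2$ for the subsampled randomized Fourier transform on real matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subsampled randomized Fourier transform (SRFT) of Woolfe, Liberty, Rokhlin, and Tygert multiplies a vector by random complex phases and retains $l$ random entries of its Fourier transform. On some $k$-dimensional complex subspaces it is singular with high probability unless $l$ is of order $k\log k$. We show that this logarithm disappears for real data. Fix a ratio $l/k>\ln2$ and let $k\to\infty$. For any given real $k$-dimensional subspace, with probability tending to one, every unit vector of the subspace has an image of norm at least
$$\frac{\sqrt l-\sqrt{k\ln 2}}{\sqrt2}-o(\sqrt k).$$
The estimate is uniform in the subspace and in the ambient dimension, and neither $\ln2$ nor $\sqrt2$ can be decreased. Consequently, for all sufficiently large $k$, the empirical choice $l=k+8$ succeeds with high probability on every real matrix, provided that the real and imaginary parts of the sketch are processed as separate rows.

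*Keywords:* Randomized; Fourier; Least singular value; Low rank; Interpolative decomposition

## 1. Introduction

Woolfe, Liberty, Rokhlin, and Tygert [19] approximate an $m\times n$ matrix $A$ by a matrix of rank $k$, starting from the product $\mathcal RA$. Here $\mathcal R=SFD$, where $D$ is a diagonal matrix of random complex phases, $F$ is the Fourier transform, and $S$ samples $l$ rows. Their analysis requires $\mathcal RU$ to have a large least singular value, where $U$ holds the leading $k$ left singular vectors of $A$. They prove this for $l$ of order $k^2$. They also report that $l=k+8$ worked in all their experiments, and leave the explanation open.

The requirement was later reduced to $l=\mathcal O((k+\log m)\log k)$ [12,16]. The factor $\log k$ is necessary. If $U$ consists of equispaced coordinate vectors, then $\mathcal RU$ has full rank only once $S$ has met all $k$ residue classes modulo $k$. This example is the standard reason for modifying the transform; see the survey [8]. Linearly many rows are known to suffice after replacing $S$ by a denser matrix [4,6], after adding a second round of signs and transforms [20], or for sparse sketches [2,13].

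However, the offending matrix $U$ is real, while the null vectors produced by the example are complex. The paper [19] combines complex phases with the closing advice that real matrices be handled in real arithmetic. This suggests a question that we have not found in the literature: *how many rows does the unmodified complex SRFT need if only real vectors must be kept away from zero?*

The answer is $k\ln2$. For $\alpha>\ln2$, define
$$\lambda(\alpha)=\frac12\max_{\kappa\geqslant1}\Big(1-\frac1\kappa\Big)\big(\alpha-\ln(1+\kappa)\big). \tag{1}$$
Taking $\kappa=\sqrt{\alpha/\ln2}$ and using $1+\kappa\leqslant2^\kappa$ gives the first of the following bounds, and $\kappa=1.3$ gives the second:
$$\lambda(\alpha)\geqslant\tfrac12\big(\sqrt\alpha-\sqrt{\ln2}\big)^2,\qquad \lambda(1)>\tfrac1{52}. \tag{2}$$
Suppose that $0<\mu<\lambda(\alpha)$, that $k$ is sufficiently large in terms of $\alpha$ and $\mu$, and that $l\geqslant\alpha k$. Theorem 4.7 shows that, for every real $m\times k$ matrix $U$ with orthonormal columns,
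$$\|\mathcal RUx\|^2\geqslant\mu k\|x\|^2\quad\text{for all }x\in\mathbb R^k \tag{3}$$
with probability at least $1-\exp(-k^{1/40})$. There is no condition on $m$ or on the coherence of $U$. Thus the real and imaginary parts of one SRFT form an oblivious subspace injection, in the sense of [4], with about $1.39k$ real rows.

Section 6 shows that (3) fails for $\alpha<\ln2$ and that $\mu$ cannot exceed $\alpha/2$. It also shows that (3) fails for every fixed $\alpha$ if the phases are replaced by real signs.

The value $\ln2$ has a heuristic explanation. In the equispaced example, the null spaces of $\mathcal RU$ and of its conjugate each have dimension about $e^{-\alpha}k$ in excess of nothing but the missed residues. Equivalently, each matrix has rank about $(1-e^{-\alpha})k$. The random matrix $D^2$ should place the two row spaces in general position, and they can then span $\mathbb C^k$ once $1-e^{-\alpha}>1/2$. The work lies in making this quantitative for every $U$.

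Complex phases are known to reduce the variance of sketches of real vectors [7,18]; here they change the order of the required sample size. Our proof bounds a random matrix as a multiplication operator on polynomials of low degree, as Heidary [13] does for sparse sketches. The diagonal bounds that we add together are modeled on norm computations for free operators, such as Lehner's [14]. Lemma 4.1 adapts the expected-residual recursion of [5], using the Joseph form of the Kalman update.

The result is asymptotic. The lower bound on $k$ implicit in the proof is far beyond practical sizes.

Section 2 fixes the notation, and Section 3 lists the standard tools. Section 4 proves (3). Section 5 applies it to interpolative decompositions and least-squares problems. Section 6 gives the matching examples, and Section 7 concludes.

## 2. Notation

This section defines the random matrices under study.

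We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j$ for the $j$th greatest singular value, and $\preceq$ for the semidefinite order. A scalar added to a matrix stands for that multiple of the identity.

The matrix $F$ is any $m\times m$ matrix with entries of modulus one and $F^*F=m$. The unnormalized Fourier and Walsh–Hadamard matrices are examples. The $l\times m$ matrix $S$ selects $l$ rows independently and uniformly. The diagonal matrix $D$ is independent of $S$. Its diagonal entries $d_1,\dots,d_m$ are i.i.d., uniform either on the unit circle, as in [19], or on the $q$th roots of unity for some $q\geqslant3$. We put
$$\Phi=SF,\qquad \mathcal R=\Phi D,\qquad \Omega=\begin{pmatrix}\operatorname{Re}\mathcal R\\ \operatorname{Im}\mathcal R\end{pmatrix}.$$
For every complex vector $x$,
$$\|\Omega x\|^2=\tfrac12\big(\|\mathcal Rx\|^2+\|\overline{\mathcal R}x\|^2\big). \tag{4}$$
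In particular, $\|\Omega x\|=\|\mathcal Rx\|$ when $x$ is real.

We denote the rows of $\Phi$ by $f_1^*,\dots,f_l^*$. The only facts about them needed in Section 4 are that they are i.i.d., that their entries have modulus one, and that $\mathbf Ef_tf_t^*=1$.

Let $\Gamma=\mathbb Z$ if the phases are uniform on the circle, and $\Gamma=\mathbb Z/q\mathbb Z$ otherwise. The monomials $d^\nu=\prod_jd_j^{\nu_j}$, for $\nu\in\Gamma^m$, are orthonormal. We write $\operatorname{supp}\nu=\{j:\nu_j\ne0\}$, and $\mathbf e_j$ for the $j$th coordinate vector. A *polynomial* in the phases is a finite linear combination of these monomials. The averaging over $D$ alone is denoted by $\mathbf E_D$.

## 3. Preliminaries

This section records the known results on which we rely.

### 3.1. Facts from linear algebra

The first lemma is Selberg's form of Bessel's inequality [3].

**Lemma 3.1.** *Suppose that $v_j$, $j\in J$, are finitely many nonzero vectors. Then, for every $x$,*
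$$\sum_{j\in J}\frac{|v_j^*x|^2}{\sum_{j'\in J}|v_j^*v_{j'}|}\leqslant\|x\|^2 .$$

**Proof.** Let $\Sigma$ be the left-hand side, and put $c_j=v_j^*x/\sum_{j'}|v_j^*v_{j'}|$. Using $2|c_jc_{j'}|\leqslant|c_j|^2+|c_{j'}|^2$, we get $0\leqslant\|x-\sum_jc_jv_j\|^2\leqslant\|x\|^2-2\Sigma+\Sigma$. □

The next lemma follows from the strong rank-revealing QR factorization [11]; see also [19, Observation 3.3].

**Lemma 3.2.** *Suppose that $Y$ is a real matrix with $n>k$ columns and more than $k$ rows, and put $\Lambda=\sqrt{4k(n-k)+1}$. Then one can compute an $n\times k$ matrix $\Pi$ of distinct coordinate columns, and a real $k\times n$ matrix $P$ with entries of modulus at most $2$, such that $P\Pi=1$,*
$$\|P\|\leqslant\Lambda,\qquad\|Y\Pi P-Y\|\leqslant\Lambda\,\sigma_{k+1}(Y).$$

We also use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\leqslant\operatorname{tr}(e^Xe^Y)$ for Hermitian $X$ and $Y$.

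The Chebyshev polynomial $\mathcal T_p$ is bounded by $1$ on $[-1,1]$, and the moduli of its coefficients sum to at most $3^p$. Moreover,
$$|\mathcal T_p(x)|\leqslant|2x|^p\quad(|x|\geqslant1),\qquad \mathcal T_p(1+x)\geqslant\tfrac12(1+\sqrt{2x})^p\quad(x\geqslant0). \tag{5}$$

### 3.2. Facts from probability

We need three tail bounds, each valid for $x>0$.

1. (McDiarmid [15].) Suppose that $Z$ is a function of independent variables, and that changing the $j$th variable changes $Z$ by at most $a_j$. Then $\mathbf P\{Z-\mathbf EZ\geqslant x\}\leqslant\exp(-2x^2/\sum a_j^2)$.
2. (Freedman [9].) Suppose that martingale differences have modulus at most $a$ and conditional variances summing to at most $v$. Then their sum exceeds $x$ with probability at most $\exp(-x^2/(2v+2ax/3))$.
3. (Tropp [17].) Suppose that $Z_j$ are fixed $l\times k$ matrices with $\|\sum Z_jZ_j^*\|\leqslant v$ and $\|\sum Z_j^*Z_j\|\leqslant v$, and that $\epsilon_j$ are independent uniform signs. Then $\mathbf P\{\|\sum\epsilon_jZ_j\|\geqslant x\}\leqslant(k+l)e^{-x^2/(2v)}$.

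Since $\mathbf Ed_j=0$, symmetrization gives $\mathbf E\|\sum d_jZ_j\|^{2N}\leqslant4^N\mathbf E\|\sum\epsilon_jd_jZ_j\|^{2N}$. Integrating the third tail bound therefore yields, for every positive integer $N$,
$$\mathbf E\Big\|\sum_jd_jZ_j\Big\|^{2N}\leqslant(k+l)(8Nv)^N. \tag{6}$$

## 4. Mathematical apparatus

This section proves (3). Section 4.1 uses the randomness of the sampled rows, Section 4.2 uses that of the phases, and Section 4.3 extracts the least singular value.

Fix $\alpha>\ln2$ and $0<\mu<\lambda(\alpha)$, and take $l=\lceil\alpha k\rceil$. By (1), we can choose $\kappa>1$ and $\varepsilon\in(0,1)$, independent of $k$, so that the numbers
$$\theta=\frac\kappa{1+\kappa},\qquad\gamma=\big(\alpha-\ln(1+\kappa)-\varepsilon\big)k,\qquad\tau=\frac{(1+\varepsilon)\gamma}\theta,\qquad\rho=\gamma-\frac\tau2$$
satisfy
$$\gamma>0,\qquad\rho\geqslant(\mu+\varepsilon)k. \tag{7}$$
The ratio $K=\kappa k/\gamma$ does not depend on $k$. Throughout this section, $c$ and $C$ denote positive constants depending only on $\alpha$ and $\mu$, and $k$ exceeds a bound depending only on $\alpha$ and $\mu$.

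Let $U$ be a complex $m\times k$ matrix with orthonormal columns, and let $u_1^*,\dots,u_m^*$ be its rows. We delete any zero rows of $U$ and the corresponding columns of $\mathcal R$; this changes neither $\Omega U$ nor the properties of the $f_t$. Put
$$h_j=\|u_j\|^2,\qquad v_j=u_j/\|u_j\|,\qquad H=(\Omega U)^*(\Omega U).$$
Then $0<h_j\leqslant1$ and $\sum h_j=k$. For $T\subset\{1,\dots,m\}$ and $j\notin T$, put
$$h_j(T)=h_j\Big(1+\sum_{j'\in T}|v_j^*v_{j'}|\Big).$$
We call $T$ *good* if
$$\|\Phi w\|^2\geqslant\gamma\|w\|^2-\tau\sum_{j\notin T}\frac{|w_j|^2}{h_j(T)}\qquad\text{for all }w\in\mathbb C^m, \tag{8}$$
and *bad* otherwise. This property depends on $\Phi$ but not on $D$. Conjugating $w$ shows that (8) holds for $\overline\Phi$ whenever it holds for $\Phi$.

### 4.1. Ridge regression with sampled rows

The aim of this subsection is to show that a fixed small set is very likely to be good.

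The first lemma bounds the mean of a regularized inverse by a diagonal matrix. The logarithm in (9) is the source of the logarithm in (1).

**Lemma 4.1.** *Suppose that $b$ is a positive diagonal matrix indexed by $J\subset\{1,\dots,m\}$. Let $g_t$ be the restriction of $f_t$ to $J$, and put*
$$R_t=\Big(b^{-1}+\sum_{t'\leqslant t}g_{t'}g_{t'}^*\Big)^{-1}.$$
*Starting from $\gamma_0=0$, define*
$$r_t=(b^{-1}+\gamma_t)^{-1},\qquad\beta_t=\frac1{1+\operatorname{tr}r_{t-1}},\qquad\gamma_t=\gamma_{t-1}+\beta_t.$$
*Then $\mathbf ER_t\preceq r_t$ for $0\leqslant t\leqslant l$, and*
$$\gamma_l+\ln\det(1+\gamma_lb)\geqslant l(1-\|b\|). \tag{9}$$

**Proof.** For positive definite $R$ and vectors $g$ and $v$,
$$(R^{-1}+gg^*)^{-1}\preceq(1-vg^*)R(1-gv^*)+vv^*. \tag{10}$$
Indeed, the difference of the two sides is $(1+g^*Rg)(v-v_0)(v-v_0)^*$, where $v_0=Rg/(1+g^*Rg)$.

We argue by induction, starting from $R_0=r_0$. Write $r=r_{t-1}$ and $\beta=\beta_t$, and apply (10) with $R=R_{t-1}$, $g=g_t$, and $v=\beta rg_t$. The right-hand side is affine and increasing in $R_{t-1}$, which is independent of $g_t$. Also, $g_t^*rg_t=\operatorname{tr}r$, because $r$ is diagonal. Hence
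$$\mathbf ER_t\preceq r-2\beta r^2+(1+\operatorname{tr}r)\beta^2r^2=r-\beta r^2\preceq(r^{-1}+\beta)^{-1}=r_t.$$

The function $G(x)=x+\ln\det(1+xb)$ is concave for $x\geqslant0$, and $G'(\gamma_t)=1+\operatorname{tr}r_t$. Since $\beta_t\leqslant1$ and $r_{t-1}\preceq b$, we have $r_t\succeq(1-\|b\|)r_{t-1}$. Thus
$$G(\gamma_t)-G(\gamma_{t-1})\geqslant\beta_t(1+\operatorname{tr}r_t)\geqslant1-\|b\|.$$
Summing over $t$ yields (9). □

The next lemma says that a few columns of $\Phi$ cannot be fitted too well by the others under a quadratic penalty.

**Lemma 4.2.** *Suppose that $\{1,\dots,m\}$ is partitioned into fixed sets $I$ and $J$ with $|I|\leqslant k^{1/5}$. Suppose that $b$ is a fixed positive diagonal matrix indexed by $J$, such that*
$$\|b\|\leqslant K/k,\qquad\operatorname{tr}b\leqslant K,\qquad\gamma+\ln\det(1+\gamma b)\leqslant l-\varepsilon k. \tag{11}$$
*Then, with probability at least $1-\exp(-k^{1/4})$,*
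$$\|\Phi(z+y)\|^2+y^*b^{-1}y\geqslant\gamma\|z\|^2 \tag{12}$$
*for all $z$ supported on $I$ and all $y$ supported on $J$.*

**Proof.** We may assume that $I$ is nonempty. We keep the notation of Lemma 4.1 and its proof, and put $s=k^{1/5}$. Combining (9) and (11) gives $G(\gamma_l)-G(\gamma)\geqslant\varepsilon k/2$. Since $0<G'\leqslant1+K$, there is a constant $\delta>0$, depending only on $\alpha$ and $\mu$, such that
$$\gamma_l\geqslant\gamma+3\delta l. \tag{13}$$

Fix a unit vector $z$ supported on $I$. Let
$$a_t=\min_y\Big\{\sum_{t'\leqslant t}|f_{t'}^*(z+y)|^2+y^*b^{-1}y\Big\},$$
where $y$ is supported on $J$, and let $y_t$ be the minimizer. Put $\zeta_t=f_t^*z$ and $\phi_t=g_t^*R_{t-1}g_t$, so that $|\zeta_t|^2\leqslant s$ and $\phi_t\leqslant K$.

The objective at step $t-1$ equals $a_{t-1}+(y-y_{t-1})^*R_{t-1}^{-1}(y-y_{t-1})$. Adding the $t$th square and minimizing gives
$$a_t-a_{t-1}=\frac{|\zeta_t+f_t^*y_{t-1}|^2}{1+\phi_t}\geqslant\xi_t, \tag{14}$$
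where
$$\xi_t=2\beta_t\operatorname{Re}\big[\overline{\zeta_t}(\zeta_t+f_t^*y_{t-1})\big]-\beta_t^2|\zeta_t|^2(1+\phi_t).$$

First we estimate the conditional means. Let $\mathbf E_{t-1}$ denote conditioning on $f_1,\dots,f_{t-1}$. Since $z^*y_{t-1}=0$,
$$\mathbf E_{t-1}\xi_t=2\beta_t-\beta_t^2\big(1+\operatorname{tr}(MR_{t-1})\big),\qquad M=\mathbf E\,|\zeta_1|^2g_1g_1^*.$$
The matrix $M$ has unit diagonal and satisfies $0\preceq M\preceq s$. By Lemma 4.1, $\mathbf E\operatorname{tr}(MR_t)\leqslant\operatorname{tr}r_t$.

Deleting one sample increases $R_t$ by a positive semidefinite matrix of rank at most one and norm at most $\|b\|$. Replacing one sample therefore changes $\operatorname{tr}(MR_t)$ by at most $sK/k$. By McDiarmid's inequality, outside an event of probability at most $l\exp(-ck/s^2)$, we have $\operatorname{tr}(MR_{t-1})\leqslant\operatorname{tr}r_{t-1}+\delta$ for all $t$. In that case,
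$$\mathbf E_{t-1}\xi_t\geqslant\beta_t-\delta\qquad(1\leqslant t\leqslant l). \tag{15}$$

Next we estimate the fluctuations. Taking $y=0$ shows that $y_t^*b^{-1}y_t\leqslant a_t\leqslant ls$. Hence
$$\|y_t\|^2\leqslant Cs,\qquad|f_t^*y_{t-1}|^2\leqslant(\operatorname{tr}b)\,ls\leqslant Cks.$$
It follows that $|\xi_t|\leqslant Cs\sqrt k$ and $\mathbf E_{t-1}\xi_t^2\leqslant Cs^2$. Freedman's inequality gives
$$\sum_t\xi_t\geqslant\sum_t\mathbf E_{t-1}\xi_t-\delta l \tag{16}$$
outside an event of probability at most $\exp(-c\sqrt k/s)$. Combining (13)–(16), we obtain $a_l\geqslant\gamma+\delta l$ with probability at least $1-(l+1)\exp(-ck^{3/10})$.

Finally, $a_l$ is a Hermitian form in $z$, with values between $0$ and $ls\|z\|^2$. On the unit sphere it is therefore Lipschitz with constant $2ls$. That sphere has a $\delta/(2s)$-net with at most $(1+4s/\delta)^{2s}\leqslant\exp(Ck^{1/5}\ln k)$ points. A union bound over the net yields (12). □

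We now choose the penalty so as to obtain (8).

**Lemma 4.3.** *Suppose that $T$ is a fixed set with $|T|\leqslant k^{1/11}$. Then $T$ is bad with probability at most $\exp(-k^{1/4})$.*

**Proof.** For $j\notin T$,
$$h_j(T)-h_j=\|u_j\|\sum_{j'\in T}|u_j^*v_{j'}|.$$
Since $\sum_j|u_j^*v_{j'}|^2=1$, the Cauchy–Schwarz and triangle inequalities give
$$\sum_{j\notin T}\big(h_j(T)-h_j\big)\leqslant|T|\sqrt k,\qquad\sum_{j\notin T}\big(h_j(T)-h_j\big)^2\leqslant|T|^2. \tag{17}$$

Let $I$ consist of $T$ and all $j\notin T$ with $h_j(T)>1+\varepsilon$, and let $J$ be its complement. By (17), $|I|\leqslant|T|+|T|^2/\varepsilon^2\leqslant k^{1/5}$. For $j\in J$, put $x_j=h_j(T)/(1+\varepsilon)$. Then $0<x_j\leqslant1$, and (17) gives $\sum x_j\leqslant k$.

Define $b$ by $b_j^{-1}=\tau/h_j(T)-\gamma$. Then
$$\gamma b_j=\frac{\theta x_j}{1-\theta x_j}\leqslant\kappa x_j,\qquad\ln(1+\gamma b_j)=-\ln(1-\theta x_j)\leqslant x_j\ln(1+\kappa),$$
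the last step by convexity. Thus (11) holds. Whenever (12) holds, writing $w=z+y$ gives
$$\|\Phi w\|^2\geqslant\gamma\|w\|^2-\tau\sum_{j\in J}\frac{|w_j|^2}{h_j(T)},$$
which implies (8). □

### 4.2. Polynomials in the phases

In this subsection, we let $H$ act on vectors that themselves depend on $D$.

The following lemma is the central step. The two terms of (4) each incur the penalty in (8), but on disjoint sets of coefficients. This is why $\rho$ equals $\gamma-\tau/2$ rather than the negative number $\gamma-\tau$.

**Lemma 4.4.** *Suppose that $\Phi$ is fixed and that $\psi=\sum_\nu d^\nu\psi_\nu$ is a polynomial with coefficients in $\mathbb C^k$. Define $w^\pm_\eta\in\mathbb C^m$ by $D^{\pm1}U\psi=\sum_\eta d^\eta w^\pm_\eta$. Then*
$$\mathbf E_D\,\psi^*(H-\rho)\psi\geqslant-\frac\gamma2\sum_{\eta:\ \operatorname{supp}\eta\text{ bad}}\big(\|w^+_\eta\|^2+\|w^-_\eta\|^2\big). \tag{18}$$

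**Proof.** By (4) and the orthonormality of the monomials,
$$\mathbf E_D\,\psi^*H\psi=\frac12\sum_\eta\big(\|\Phi w_\eta^+\|^2+\|\overline\Phi w_\eta^-\|^2\big),\qquad\sum_\eta\|w_\eta^\pm\|^2=\mathbf E_D\|\psi\|^2.$$
We apply (8) to each term, with $T=\operatorname{supp}\eta$. If $T$ is bad, then (8) becomes trivially true after subtracting $\gamma\|w\|^2$ from its right-hand side. These subtractions account for the right-hand side of (18). It remains to prove that
$$\sum_\pm\sum_\eta\sum_{j:\ \eta_j=0}\frac{|(w_\eta^\pm)_j|^2}{h_j(\operatorname{supp}\eta)}\leqslant\mathbf E_D\|\psi\|^2. \tag{19}$$

We have $(w_\eta^\pm)_j=u_j^*\psi_\nu$, where $\nu=\eta\mp\mathbf e_j$. When $\eta_j=0$, this multi-index satisfies
$$\nu_j=\mp1,\qquad\operatorname{supp}\nu=\operatorname{supp}\eta\cup\{j\}.$$
Since $1\ne-1$ in $\Gamma$, no pair $(\nu,j)$ arises twice in (19). The left-hand side of (19) is therefore at most
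$$\sum_\nu\ \sum_{j\in\operatorname{supp}\nu}\frac{|v_j^*\psi_\nu|^2}{\sum_{j'\in\operatorname{supp}\nu}|v_j^*v_{j'}|}.$$
By Lemma 3.1, this is at most $\sum_\nu\|\psi_\nu\|^2=\mathbf E_D\|\psi\|^2$. □

The next lemma shows that the bad sets contribute almost nothing when $\psi$ is a low-degree polynomial in $H$. We weight these sets instead of counting them, which keeps the estimate independent of $m$.

**Lemma 4.5.** *Suppose that $p=\lfloor k^{1/12}\rfloor$, and that $Q$ is a fixed real polynomial of degree at most $p$ whose coefficients have modulus at most $12^p$. Suppose that $\mathcal E$ is an event determined by $\Phi$. Then*
$$\mathbf E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big((H-\rho)Q(H)^2\big)\big]\geqslant-1.$$

**Proof.** We apply Lemma 4.4 to each column $\psi$ of $Q(H)$. The entries of $H$ are quadratic in the phases and their conjugates. Hence $w_\eta^\pm=0$ unless $|\operatorname{supp}\eta|\leqslant2p+1\leqslant k^{1/11}$. By Lemma 4.3, the expectation in question is at least
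$$-\gamma k\,e^{-k^{1/4}}\max_{\psi,\pm}\sum_\eta\sup_\Phi\|w_\eta^\pm\|^2. \tag{20}$$

For scalar polynomials in the phases, write $\varphi\ll\varphi'$ if each coefficient of $\varphi'$ is at least the modulus of the corresponding coefficient of $\varphi$. This relation is preserved by sums and products. Put
$$\chi=\sum_j\|u_j\|(d_j+\overline{d_j}),\qquad\Psi=12^p(1+kl\chi^2)^p.$$

Whatever $\Phi$ may be, each entry of $\mathcal RU$, of $\overline{\mathcal R}U$, and of their adjoints is $\ll\chi$. Thus each entry of $H$ is $\ll l\chi^2$, and each entry of $\psi$ is $\ll\Psi$. The $j$th entry of $D^{\pm1}U\psi$ is then $\ll k\|u_j\|d_j^{\pm1}\Psi$. Orthonormality gives
$$\sum_\eta\sup_\Phi\|w_\eta^\pm\|^2\leqslant k^3\,\mathbf E\Psi^2.$$

By McDiarmid's inequality, $\mathbf P\{|\chi|\geqslant x\}\leqslant2e^{-x^2/(8k)}$. Hence $\mathbf E\chi^{4p}\leqslant2(2p)!(8k)^{2p}$, and so $\mathbf E\Psi^2\leqslant k^{Cp}$. Since $p\ln k=o(k^{1/4})$, the quantity (20) is at least $-1$. □

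### 4.3. The least singular value

In this subsection, we choose $Q$ so as to magnify any eigenvalue of $H$ below $\mu k$.

To do so, we need a rough upper bound on $H$.

**Lemma 4.6.** *Put $v=k^{1+1/36}$. There is an event $\mathcal E$, determined by $\Phi$ and of probability at least $1-Ck\exp(-k^{1/36})$, on which*
$$\mathbf E_D\|H\|^N\leqslant(k+l)(8Nv)^N\qquad(N=1,2,\dots). \tag{21}$$

**Proof.** Let $h=\operatorname{diag}(h_j)$ and $\mathcal E=\{\|\Phi h\Phi^*\|\leqslant v\}$. The vectors $z_t=h^{1/2}f_t/\sqrt k$ have unit norm, and $\mathbf Ez_tz_t^*=h/k\preceq1/k$. Put
$$Y_t=\sum_{t'\leqslant t}z_{t'}z_{t'}^*,\qquad W_t=k+\operatorname{tr}(e^{Y_t}-1).$$
The Golden–Thompson inequality gives $W_t\leqslant W_{t-1}+(e-1)z_t^*e^{Y_{t-1}}z_t$. Also,
$$\mathbf E_{t-1}z_t^*e^{Y_{t-1}}z_t=1+\tfrac1k\operatorname{tr}\big(h(e^{Y_{t-1}}-1)\big)\leqslant W_{t-1}/k.$$
Thus $\mathbf EW_l\leqslant k(1+2/k)^l\leqslant Ck$. Since $W_l\geqslant e^{\|Y_l\|}$ and $\|\Phi h\Phi^*\|=k\|Y_l\|$, Markov's inequality gives the stated probability.

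Now $\mathcal RU=\sum_jd_jZ_j$, where $Z_j=\Phi\mathbf e_ju_j^*$. These matrices satisfy
$$\sum_j Z_j^*Z_j=l\leqslant v,\qquad\sum_j Z_jZ_j^*=\Phi h\Phi^*.$$
On $\mathcal E$, therefore, (6) applies to $\mathcal RU$. It likewise applies to $\mathcal R\overline U$, the conjugate of $\overline{\mathcal R}U$. Combining these two bounds with (4) and the convexity of $x^N$ yields (21). □

The following theorem is our main result. For real $U$, it is the assertion (3).

**Theorem 4.7.** *Suppose that $\alpha>\ln2$ and $0<\mu<\lambda(\alpha)$. Then there is an integer $k_0$, depending only on $\alpha$ and $\mu$, with the following property. If $k\geqslant k_0$, $l\geqslant\alpha k$, $m\geqslant k$, and $U$ is a fixed real or complex $m\times k$ matrix with orthonormal columns, then*
$$\sigma_k(\Omega U)^2\geqslant\mu k \tag{22}$$
*with probability at least $1-\exp(-k^{1/40})$.*

**Proof.** Further rows only increase $H$, so we may take $l=\lceil\alpha k\rceil$. Let $p$ be as in Lemma 4.5, and let $v$ and $\mathcal E$ be as in Lemma 4.6. Put
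$$N=2p+1,\qquad L=64Nv,\qquad Q(x)=\mathcal T_p\Big(\frac{L+\rho-2x}{L-\rho}\Big).$$
Since $L\geqslant2\rho$ and $L\geqslant4$, the coefficients of the linear function inside $\mathcal T_p$ have moduli summing to at most $4$. Thus $Q$ satisfies the hypothesis of Lemma 4.5.

We have $|Q|\leqslant1$ on $[\rho,L]$, and (5) gives $|Q(x)|\leqslant(8x/L)^p$ for $x\geqslant L$. Hence, for $x\geqslant0$,
$$(x-\rho)_+Q(x)^2\leqslant L+L(8x/L)^N.$$
By (21),
$$\mathbf E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big((H-\rho)_+Q(H)^2\big)\big]\leqslant kL(1+k+l)\leqslant k^4.$$
Combining this with Lemma 4.5 yields
$$\mathbf E\big[\mathbf 1_{\mathcal E}\operatorname{tr}\big((\rho-H)_+Q(H)^2\big)\big]\leqslant k^4+1. \tag{23}$$

Suppose that $H$ has an eigenvalue $x<\mu k$. Then $\rho-x\geqslant\varepsilon k$, by (7). Since $p^2k/L\geqslant ck^{1/18}$, the second inequality in (5) gives
$$Q(x)\geqslant\tfrac12\big(1+2\sqrt{\varepsilon k/L}\big)^p\geqslant\tfrac12\exp(ck^{1/36}).$$
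Applying Markov's inequality to (23), we find that (22) fails with probability at most
$$Ck^3\exp(-ck^{1/36})+Ck\exp(-k^{1/36})\leqslant\exp(-k^{1/40}).\qquad\square$$

**Remark 4.8.** The experiments of [19] sample rows without replacement. Theorem 4.7 remains true in that case, for $l\leqslant m$, with the failure probability multiplied by a constant depending on $\alpha$ and $\mu$.

To see this, choose $\mu<\mu'<\lambda(\alpha)$. Given $D$, the matrix $H$ is a sum over the sampled rows, and $(\mu'k-\lambda_{\min}(H))_+$ is a convex function of $H$. The mean of a convex function of such a sum does not increase on passing to sampling without replacement [10]. Markov's inequality then gives the constant $\mu'/(\mu'-\mu)$.

## 5. Description of the algorithms

This section applies Theorem 4.7 to real matrices. We assume throughout that $\alpha$, $\mu$, $k$, and $l$ satisfy its hypotheses.

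### 5.1. Interpolative decomposition

Suppose that $A$ is a real $m\times n$ matrix with $k<\min\{m,n\}$. We follow [19, Section 5.1], changing only the second step.

1. Compute $\mathcal RA$.
2. Stack its real and imaginary parts to obtain the real $2l\times n$ matrix $Y=\Omega A$. Apply Lemma 3.2 to $Y$, obtaining $\Pi$ and $P$.
3. Retrieve the $k$ columns $B=A\Pi$.

The resulting approximation satisfies the following bound.

**Corollary 5.1.** *With probability at least $1-\exp(-k^{1/40})$,*
$$\|BP-A\|\leqslant\Big(\Lambda+1+(2\Lambda+1)\sqrt{\frac{lm}{\mu k}}\Big)\sigma_{k+1}(A). \tag{24}$$
*In particular, if $l=k+8$ and $k$ exceeds an absolute constant, then, with the same probability,*
$$\|BP-A\|\leqslant52\sqrt{kmn}\;\sigma_{k+1}(A). \tag{25}$$

**Proof.** Let $U$ hold $k$ leading left singular vectors of $A$. Put $E=A-UU^*A$ and $W=1-\Pi P$, so that $\|E\|=\sigma_{k+1}(A)$ and $\|W\|\leqslant\Lambda+1$. Since $\|\Omega\|\leqslant\|\Omega\|_F=\sqrt{lm}$,
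$$\sigma_{k+1}(Y)\leqslant\|\Omega E\|\leqslant\sqrt{lm}\,\|E\|.$$
On the event (22),
$$\sqrt{\mu k}\,\|UU^*AW\|\leqslant\|YW\|+\|\Omega EW\|\leqslant(2\Lambda+1)\sqrt{lm}\,\|E\|.$$
Adding $\|EW\|\leqslant(\Lambda+1)\|E\|$ yields (24).

For (25), take $\alpha=1$ and $\mu=1/52$, as (2) permits. Then $l/(\mu k)\leqslant64$ for large $k$, and $1\leqslant\Lambda\leqslant2\sqrt{kn}$. □

The bound (25) has the order of [19, Eq. (166)], which is proved there for $l$ of order $k^2$. The procedure of [19, Section 5.3] converts $BP$ into a singular value decomposition with the same error.

### 5.2. Linear least-squares regression

A second-moment calculation like that of [19, Lemma 4.3] turns (22) into a relative-error bound.

**Corollary 5.2.** *Suppose that $A$ is a real $m\times k$ matrix of rank $k$, that $B$ is a real matrix with $m$ rows, and that $\beta>1$. Suppose that $X$ minimizes $\|\Omega(AX-B)\|_F$. Then*
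$$\|AX-B\|_F^2\leqslant\Big(1+\frac{\beta l}{\mu^2k}\Big)\min_{X'}\|AX'-B\|_F^2$$
*with probability at least $1-1/\beta-\exp(-k^{1/40})$.*

**Proof.** Let $U$ be a real orthonormal basis of the range of $A$, and put $E=B-UU^*B$. On the event (22), the normal equations give
$$\|AX-B\|_F^2=\|E\|_F^2+\|H^{-1}U^*\Omega^*\Omega E\|_F^2,\qquad\|H^{-1}\|\leqslant\frac1{\mu k}.$$
For real orthogonal vectors $x$ and $y$,
$$x^*\Omega^*\Omega y=\operatorname{Re}\sum_{j\ne j'}\overline{d_j}d_{j'}\,x_jy_{j'}(\Phi^*\Phi)_{jj'}.$$
The monomials here are orthonormal, and $\mathbf E|(\Phi^*\Phi)_{jj'}|^2=l$ for $j\ne j'$. Thus $\mathbf E\|U^*\Omega^*\Omega E\|_F^2\leqslant lk\|E\|_F^2$. Markov's inequality completes the proof. □

For $\alpha\geqslant9$, (2) permits $\mu=\alpha/4$. With $l=\lceil\alpha k\rceil$, the factor in Corollary 5.2 is then at most $1+17\beta/\alpha$. So, for fixed $\epsilon\in(0,1)$ and $k$ sufficiently large in terms of $\epsilon$, relative error $1+\epsilon$ is attained with probability at least $0.9$ using $\mathcal O(k/\epsilon)$ rows.

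### 5.3. Costs

Suppose that $F$ is the Fourier transform and that $m$ is a power of two, as can be arranged by appending zero rows. The pruned transform of [19, Section 3.3] computes $\mathcal RA$ in $\mathcal O(mn\log l)$ operations. For real $A$, separating real and imaginary parts requires no further arithmetic. The algorithm of Section 5.1 with $l=k+8$ therefore has the cost
$$\mathcal O\big(mn\log k+k^2n\log n\big)$$
given in [19, Eq. (198)].

## 6. Examples

In this section, the equispaced example of [12,16] is used to show that the constants and the assumption on the phases cannot be relaxed.

Let $F$ be the Fourier transform, and let $k$ divide $m$. Let $U$ consist of the coordinate vectors $\mathbf e_{1+am/k}$, for $0\leqslant a<k$. Row $t$ of $\mathcal RU$ is then $(\omega^{c_ta}\tilde d_a)_{0\leqslant a<k}$, where $\omega=e^{-2\pi i/k}$, the $\tilde d_a$ are i.i.d. phases, and the $c_t$ are independent uniform residues modulo $k$.

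**Proposition 6.1.** *Suppose that $\alpha>0$ and $\epsilon>0$ are fixed, and that $l=\lceil\alpha k\rceil$. For this $U$, each of the following holds with probability tending to one as $k\to\infty$.*

1. *If $\alpha<\ln2$, then $\sigma_k(\Omega U)=0$.*
2. *For every $\alpha$, $\sigma_k(\Omega U)^2\leqslant(1/2+\epsilon)l$.*
3. *If the entries of $D$ are replaced by real signs, then $\sigma_k(\Omega U)=0$ for every $\alpha$.*

**Proof.** The number of distinct residues $c_t$ has mean $k(1-(1-1/k)^l)$. By McDiarmid's inequality, its ratio to $k$ tends to $1-e^{-\alpha}$ in probability. The rank of $\Omega U$ is at most twice this number, which proves the first assertion.

With probability tending to one, some residue $c$ is not sampled. Choose one as a function of $S$, and define the unit vector $x$ by
$$x_a=\overline{\tilde d_a}\,\omega^{-ca}/\sqrt k.$$
Then $\mathcal RUx=0$. By (4),
$$2\|\Omega Ux\|^2=\|\overline{\mathcal R}Ux\|^2=l+\frac1k\sum_{a\ne a'}\tilde d_a^{\,2}\,\overline{\tilde d_{a'}^{\,2}}\;\omega^{c(a-a')}\sum_t\omega^{c_t(a-a')}.$$
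The squares $\tilde d_a^{\,2}$ are independent with mean zero. Given $S$, the last term therefore has second moment at most
$$\frac2{k^2}\sum_{a\ne a'}\Big|\sum_t\omega^{c_t(a-a')}\Big|^2,$$
whose expectation is at most $2l$. Chebyshev's inequality proves the second assertion.

For real signs, $\overline{\mathcal R}Ux$ also vanishes if $-c$ is not sampled. The proportion of pairs $\{c,-c\}$ that are missed entirely tends to $e^{-2\alpha}>0$ in probability, again by McDiarmid's inequality. This proves the third assertion. □

Since $\Omega U$ is real, its least singular value is attained on a real vector. Theorem 4.7 and Proposition 6.1 thus identify the threshold for (3) as exactly $\ln2$. They also place the best uniform value of $\mu$ between $\lambda(\alpha)$ and $\alpha/2$, and these two bounds have ratio tending to one as $\alpha\to\infty$.

## 7. Conclusions and generalizations

The logarithmic oversampling of the SRFT comes from complex null vectors. With complex phases and real data, the worst-case threshold is $l\sim k\ln2$, which lies below the choice $l=k+8$ made in [19].

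We close with four comments.

1. Theorem 4.7 covers the Walsh–Hadamard transform with phases in $\{\pm1,\pm i\}$. Two random bits per coordinate therefore suffice.
2. The theorem allows complex $U$. For complex data, one obtains the same least-singular-value bound by computing both $\mathcal RA$ and $\overline{\mathcal R}A$.
3. The guarantee is necessarily one-sided. In Section 6, the most frequent residue is sampled an unbounded number of times, so $\|\Omega U\|^2/l$ is unbounded.
4. We have not determined the best $\mu$ at each fixed $\alpha>\ln2$, nor obtained a practical value of $k_0$.
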